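\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,graphicx}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assume}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\hH}{\widehat{H}}
\newcommand{\SYN}{\mathtt{SYN}}
\newcommand{\het}{\epsilon_{\mathrm{het}}}
\newcommand{\Es}{\mathcal{E}_{\mathrm{success}}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\rank}{rank}
\allowdisplaybreaks

\title{\LARGE\bf Adversarially Robust Multitask Stabilization:\\ An Exponential Benefit of Collaboration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
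\maketitle

\begin{abstract}
Regret bounds for multitask adaptive control assume that every system is given a stabilizing controller. A system that must find one alone suffers a transient that is exponential in the dimension. We determine how much of this cost collaboration removes. Suppose a stabilizable system with $d_u$ inputs has $m$ honest systems within Frobenius distance $\het$ of it. We show that the logarithm of its minimax transient is of order $\min\{d_u,\ d_u/m+\het^2\}$, up to logarithmic factors and constants that depend on its stabilizability parameter. Collaboration therefore divides the \emph{exponent} of the cost. The upper bound holds with \emph{any number} of adversarial systems. It is attained in polynomial time by a protocol that needs no server, no resets, no cluster structure, no initial model, and no knowledge of $m$ or $\het$. The lower bound holds even without adversaries or noise.
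\end{abstract}

\section{Introduction}

The regret of adaptive linear quadratic control has two parts. The first is the cost of improving a stabilizing controller, which grows as $\sqrt T$ with the horizon \citep{simchowitz2020}. The second is the cost of finding a stabilizing controller in the first place. It does not grow with $T$, but \citet{chen2021} proved that it is exponential in the dimension in the worst case. When no such controller is available, the second part can dominate for an exponentially long time.

Multitask adaptive control has concentrated on the first part. Sharing data among $m$ similar systems can reduce it by a factor $\sqrt m$ \citep{lee2024}. \citet{fallah2025} study this reduction when the systems are heterogeneous and some are adversarial. They assume that each system starts with a stabilizing controller, that the initial models are accurate relative to the separation between clusters, and that each cluster has an honest majority. They leave open the case in which adversaries misreport their cluster and take over that majority.

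This paper asks whether collaboration reduces the second, exponential part when all three assumptions are dropped. Each system then has a single diverging trajectory, and it must act before it has tried more than a small fraction of its own inputs. Most of the reports it receives may be false. Even the truthful ones may describe systems that share no stabilizing gain with it. The following statement summarizes the answer.

\begin{theorem}[Informal]
Consider $M$ systems with $d_u$ inputs, any number of which are adversarial. There is a polynomial-time protocol that, with high probability, stabilizes every honest system. If a system has $m$ honest systems (itself included) within Frobenius distance $\het$, then
\[
\log\frac{\texttt{peak state norm}}{\texttt{disturbance bound}}\ \le\
\widetilde{\cO}\Bigg(1+\underbrace{\frac{d_u}{m}}_{\text{shared exploration}}+\underbrace{\het^2}_{\text{private exploration}}\Bigg).
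\]
Conversely, no protocol achieves a smaller order than $\min\{d_u,\ d_u/m+\het^2\}$.
\end{theorem}

For example, a system that learns alone can be forced to a peak of order $2^{d_u/2}$. If $d_u$ honest systems lie within constant distance of it, hidden among polynomially many adversaries, its peak is only quasi-polynomial in $d_u$. The bound has no clustering term, and adversaries enter only through $\log M$. The formal statements are Theorems~\ref{thm:upper} and~\ref{thm:lower}.

\subsection{Contributions}

\noindent$\bullet$ \textbf{Adversarial Systems.} We give an identification procedure in which each system runs $\widetilde{\cO}(1+d_u/m)$ experiments and learns its response to all $d_u$ inputs with Frobenius error $\widetilde{\cO}(\het)$ plus a small constant. No majority is needed, and adversaries may send different messages to different recipients (Proposition~\ref{prop:merge}).

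\smallskip
\noindent$\bullet$ \textbf{Heterogeneous Systems.} A controller designed from such a model may be destabilizing. We show that it can be repaired with $\widetilde{\cO}(1+\het^2)$ private experiments, without locating the error in the model (Proposition~\ref{prop:repair}). Thus $\het$ need not be small.

\smallskip
\noindent$\bullet$ \textbf{Matching Bounds.} Every honest system attains the bound for its own best radius $\het$, without knowing that radius. Both terms of the bound are necessary. As a consequence, the assumption of an initial stabilizing controller can be removed from a regret bound at an additive cost with a nearly optimal exponent (Corollary~\ref{cor:regret}).

\subsection{Related Work}

Collaborative identification of linear systems was studied by \citet{wang2023} and, with clusters, by \citet{toso2023}. The regret bounds of \citet{lee2024} and \citet{fallah2025} start from stabilizing controllers. Such controllers can be learned at polynomial cost when the state can be reset \citep{perdomo2021}. Without resets, \citet{chen2021} and \citet{lale2022} pay a cost exponential in the state dimension $d_x$. \citet{hu2022} and \citet{zhang2024} reduce the exponent in terms of the number $k$ of unstable modes, under spectral assumptions. These works on stabilization treat one system. We are not aware of an earlier bound on the transient of collaborative stabilization (see Table~\ref{tb:comp}).

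Several of our tools come from earlier work. Exponentially growing test inputs are due to \citet{chen2021}. The lower bound uses the rotation-invariance argument of that paper and of \citet{braverman2020}. Assembling a long object from random intervals of doubling length, despite a faulty majority, is an idea from the distributed download problem \citep{augustine2024}. There all peers read the same exact bit string, whereas here each system measures a different matrix. We check reports by random sketches in the manner of \citet{freivalds1977} and \citet{hutchinson1989}. Using a little trusted data to select among untrusted candidates is the semi-verified approach of \citet{charikar2017}. Our controller design plans in the span of measured responses with slack and ridge penalties, as in \citet{coulson2019}.

\begin{table}[ht]
\caption{\small Cost of stabilization without resets. System-dependent constants are suppressed. In the first row $\mathcal L\ge d_x$ is the system size. In the third, gap measures the separation of the unstable eigenvalues.}
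\label{tb:comp}\centering
\resizebox{\textwidth}{!}{%
\begin{tabular}{llll}
Work & Setting & Adversarial systems & Logarithm of the peak\\\midrule
\citet{chen2021} & Single, controllable & -- & $\cO(\mathcal L\log\mathcal L)$\\
\citet{hu2022} & Single, spectral assumptions & -- & $\cO(k\log d_x)$\\
\citet{zhang2024} & Single, spectral assumptions & -- & $\cO(k\log k+\log d_x+d_u-\log\mathrm{gap})$\\
\citet{fallah2025} & Multitask, clustered & Minority per cluster & Stabilizing controller is given\\
\textbf{This work} & Multitask, stabilizable & Any number & $\widetilde\Theta(\min\{d_u,\ d_u/m+\het^2\})$
\end{tabular}}
\end{table}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_P^2=x^\top Px$. The submatrix of $G$ with columns in a set $I$ is $G_I$. The notation $\cO(\cdot)$ hides absolute constants. The notation $\widetilde{\cO}(\cdot)$ also hides logarithms and dependence on the parameter $p$ below. Running time counts operations of exact linear algebra.

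\section{Problem Setup}

There are $M$ systems. An unknown set $\mathcal H\subseteq[M]$ of them, fixed in advance, is honest. Each $i\in\mathcal H$ observes its own state, which follows
\[
x^{(i)}_{t+1}=A^{(i)}x^{(i)}_t+B^{(i)}u^{(i)}_t+w^{(i)}_t,\qquad x^{(i)}_t\in\R^{d_x},\quad u^{(i)}_t\in\R^{d_u}.
\]
The model $\Theta^{(i)}=[A^{(i)}\ B^{(i)}]$ is unknown, and the state is never reset.

\begin{definition}
A gain $K$ is $(\kappa,\gamma)$-stabilizing for $(A,B)$ if $\|K\|\le\kappa$ and $\|(A+BK)^t\|\le\kappa e^{-\gamma t}$ for all $t\ge0$.
\end{definition}

\begin{assume}\label{as:main}
There are known numbers $p\ge2$ and $W>0$ such that, for every $i\in\mathcal H$, we have $\|A^{(i)}\|,\|B^{(i)}\|\le p$, some unknown gain is $(p,1/p)$-stabilizing for $(A^{(i)},B^{(i)})$, and $\|x_0^{(i)}\|,\|w^{(i)}_t\|\le W$ for all $t$.
\end{assume}

Every stabilizable pair satisfies the conditions on the model for some $p$. Sub-Gaussian disturbances are covered in Corollary~\ref{cor:regret}.

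\medskip
\noindent\textbf{Neighborhoods.} We do not assume that the models form clusters. For $i\in\mathcal H$ and $\epsilon\ge0$, let
\[
m_i(\epsilon)=\big|\{j\in\mathcal H:\ \|\Theta^{(j)}-\Theta^{(i)}\|_F\le\epsilon\}\big|\ \ge1 .
\]
If $i$ lies in a cluster with $m$ honest members and heterogeneity $\het$, in the sense of \citet[Assumption~1]{fallah2025}, then $m_i(\het)\ge m$.

\subsection{Adversarial Systems}

Between two time steps, each system may send one message to each other system. The systems outside $\mathcal H$ are run by a single adversary, which also chooses the disturbances. It knows all models and everything that has happened so far, including the honest messages of the current round. It cannot predict future coin flips of honest systems or alter their messages.

\begin{center}
\fbox{\parbox{0.93\textwidth}{\textbf{Goal.} Every honest system should find a stabilizing gain while keeping its peak $\sup_t(\|x^{(i)}_t\|+\|u^{(i)}_t\|)$ as small as possible.}}
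\end{center}

\subsection{Control from Markov Parameters}

There is no time to estimate $A^{(i)}$, so we design gains from the first few Markov parameters $A^tB$. Appendix~\ref{app:syn} constructs the following map from two least-squares problems.

\begin{lemma}[Synthesis]\label{lem:syn}
There is an absolute constant $c\ge1$ with the following property. For all $\kappa\ge2$ and $\gamma\in[1/\kappa,1]$, there are an accuracy $\eta\in[\kappa^{-c},1]$, a horizon $\tau\le c\gamma^{-1}\log\kappa$, and a map $\SYN_{\kappa,\gamma}$ from tuples $\hG=(\hG_0,\dots,\hG_\tau)$ to gains, computable in time polynomial in $\kappa$ and the dimensions, such that:
\begin{enumerate}
\item[(a)] If $\|A\|,\|B\|\le\kappa$, the pair $(A,B)$ has a $(\kappa,\gamma)$-stabilizing gain, and $\|\hG_t-A^tB\|\le\eta$ for all $t\le\tau$, then $\SYN_{\kappa,\gamma}(\hG)$ is $(\kappa^c,\gamma/2)$-stabilizing for $(A,B)$.
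\item[(b)] For any $\hG,\hG'$ with $\rank(\hG_t-\hG_t')\le k$ for all $t$, we have $\rank\big(\SYN_{\kappa,\gamma}(\hG)-\SYN_{\kappa,\gamma}(\hG')\big)\le\kappa^ck$.
\end{enumerate}
Neither $\eta$ nor $\tau$ depends on the dimensions.
\end{lemma}

\subsection{Multitask Stabilization}

\noindent\textbf{Parameters.} Fix $\delta\in(0,1/2)$. Choose absolute constants $c'$ large compared with $c$, and $c''$ large compared with $c'$. Let $d$ be the least power of two with $d\ge d_u$, and set
\[
\ell=\Big\lceil c''\log\frac{pMd_u}{\delta}\Big\rceil,\quad \zeta=e^{-\ell},\quad r=\lceil c'\ell^3\rceil,\quad n_b=\lceil p^{c'}(b+\ell)\rceil,\quad \kappa_2=p^{c'}d_u,\quad \bar\kappa=p^c+\sqrt{d_u}\,\kappa_2^c .
\]
Let $(\eta_1,\tau_1)$ and $(\eta_2,\tau_2)$ be given by Lemma~\ref{lem:syn} for $(p,1/p)$ and $(\kappa_2,1/(4p))$, respectively. Put
\[
\bar\tau=\max\{\tau_1,\tau_2\},\quad \rho=2p^{c+1},\quad \Lambda=\rho^{2\bar\tau+5}\sqrt{d_u}/\zeta,\quad \tau_{\mathrm{rest}}=\lceil8p\log(2\bar\kappa\Lambda)\rceil,\quad \Gamma=(\tau_1+1)^{3/2}p^{\tau_1}.
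\]
Note that $\eta_1$, $\tau_1$ and $\Gamma$ depend only on $p$. Let $G^{(i)}$ be the vertical stack of $(A^{(i)})^tB^{(i)}$ for $0\le t\le\tau_1$, padded with zero columns to width $d$. Padded coordinates are dropped whenever a vector is used as an input or a matrix is passed to $\SYN$.

\medskip
\noindent\textbf{Probes.} Time is divided into \emph{slots} of $\bar\tau+1+\tau_{\mathrm{rest}}$ steps. Each system holds a default gain $K^{(i)}$, initially zero. In an \emph{idle} slot it plays $u=K^{(i)}x$ throughout. A \emph{probe} of a direction $v$ under a gain $K$ also takes one slot. With time counted from the start of the slot, the system plays
\[
u_0=Kx_0+av,\qquad u_t=Kx_t\quad(1\le t\le\bar\tau),\qquad\text{where } a=2\rho^{\bar\tau+1}(\|x_0\|+W)/\zeta .
\]
It records $(x_1,\dots,x_{\bar\tau+1})/a$, truncated to the horizon in use, and plays $K^{(i)}$ for the rest of the slot. We write $\mathtt{Probe}(K,V)$ for the matrix obtained by probing the columns of $V$ in turn. All random draws below are uniform, private and fresh.

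\begin{algorithm}[H]
\caption{Multitask Stabilization (run by each honest system $i$)}\label{alg:main}
\begin{algorithmic}[1]
\State $K^{(i)}\gets0$; the system is \emph{uncertified}
\For{$b=1,2,4,\dots,d$} \Comment{one epoch}
\State $\hG\gets\mathtt{MERGE}(b)$ \Comment{shared exploration}
\State Draw $S\in\{\pm1\}^{d\times r}$ and set $Y\gets\mathtt{Probe}(0,S)$
\If{uncertified and $\|\hG S-Y\|_F\le\frac12\eta_1\sqrt{br}$}\label{line:test}
\State $K_1\gets\SYN_{p,1/p}(\hG)$, with singular values above $p^c$ lowered to $p^c$\label{line:first}
\State Draw $\Omega\in\{\pm n_b^{-1/2}\}^{d_u\times n_b}$ \Comment{private exploration}
\State $K^{(i)}\gets K_1+\Omega\,\SYN_{\kappa_2,1/(4p)}(\mathtt{Probe}(K_1,\Omega))$; the system is \emph{certified}\label{line:last}
\Else
\State Idle for $n_b$ slots
\EndIf
\EndFor
\State Play $K^{(i)}$ from now on
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
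\caption{$\mathtt{MERGE}(b)$: Identification by Verified Merging}\label{alg:merge}
\begin{algorithmic}[1]
\State Draw one of the $d/b$ dyadic intervals $I\subseteq[d]$ of length $b$ (the system's \emph{leaf})
\State $\hG_I\gets\mathtt{Probe}(0,[e_l]_{l\in I})$, where $e_l$ are the coordinate vectors
\While{$I\ne[d]$}
\State Send $(I,\hG_I)$ to all systems; let $I'$ be the dyadic sibling of $I$
\State Let $\mathcal Z$ contain $0$ and all matrices of the right size received in this round with label $I'$
\State Draw $S\in\{\pm1\}^{I'\times r}$ and set $Y\gets\mathtt{Probe}(0,S)$, extending $S$ by zero outside $I'$
\State $\hG_{I'}\gets\arg\min_{Z\in\mathcal Z}\|ZS-Y\|_F$ and $I\gets I\cup I'$
\EndWhile
\State \textbf{return} $\hG$
\end{algorithmic}
\end{algorithm}

All honest systems follow the same schedule of slots. A certified system keeps taking part in $\mathtt{MERGE}$, because its neighbors may still need it. This does not make its state grow further, since its default gain now contracts the state after each probe.

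\section{Error Bounds for Multitask System Identification}

We first control a single probe, then the shared model, and finally the gain built from that model. The event $\Es$ is defined in Appendix~\ref{app:success} and has probability at least $1-\delta$.

\begin{lemma}[One probe]\label{lem:probe}
Let $\|K\|\le p^c$, $\|v\|\le\sqrt{d_u}$ and $F=A^{(i)}+B^{(i)}K$. From any state $x_0$, the recorded vector is within $\zeta$ of $(F^tB^{(i)}v)_{0\le t\le\bar\tau}$. Moreover, $\|x_t\|+\|u_t\|$ for $t\le\bar\tau$, and $\|x_{\bar\tau+1}\|$, are at most $\Lambda(\|x_0\|+W)$.
\end{lemma}

\begin{proposition}[Adversarial systems]\label{prop:merge}
On $\Es$, for every $i\in\mathcal H$, every epoch $b$, and every $\epsilon$ with $m_i(\epsilon)\ge\ell d/b$, the output of $\mathtt{MERGE}(b)$ at system $i$ satisfies
\[
\|\hG-G^{(i)}\|_F\le105\,\ell^{3/2}\,\Gamma\epsilon+\eta_1/8 .
\]
\end{proposition}

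\begin{proposition}[Heterogeneous systems]\label{prop:repair}
Suppose an honest system $i$ reaches line~\ref{line:first} of Algorithm~\ref{alg:main} with $\|\hG-G^{(i)}\|_F\le\eta_1\sqrt b$. Then, with conditional probability at least $1-5p\ell e^{-\ell}$, the gain in line~\ref{line:last} is $(\bar\kappa,1/(8p))$-stabilizing for $(A^{(i)},B^{(i)})$.
\end{proposition}

\noindent\textbf{Discussion.} The estimate in Proposition~\ref{prop:merge} is assembled from $d/b$ pieces, and each piece may come from a different system. Its error nevertheless does not grow with the number of pieces, beyond logarithms. The procedure never decides who is honest: it accepts a forged piece only if that piece is nearly as accurate as every honest one on offer. Proposition~\ref{prop:repair} then turns squared model error into a number of private probes. This is the origin of the term $\het^2$.

\section{Transient and Regret Analysis}

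For $i\in\mathcal H$, define
\[
D_i=\min_{\epsilon\ge0}\Big\{\ell^2\,\frac{d_u}{m_i(\epsilon)}+\ell^4\,\Gamma^2\epsilon^2\Big\}+\ell^6 .
\]

\begin{theorem}[Upper bound]\label{thm:upper}
There is an absolute constant $C$ such that the following holds under Assumption~\ref{as:main}, for any set $\mathcal H$ and any adversary. With probability at least $1-\delta$, every honest system $i$ running Algorithm~\ref{alg:main} holds a $(\bar\kappa,1/(8p))$-stabilizing gain by time $p^CD_i$, where $\bar\kappa\le(pd_u)^C$, and
\[
\sup_{t\ge0}\big(\|x^{(i)}_t\|+\|u^{(i)}_t\|\big)\le W\exp\big(p^CD_i\big).
\]
The epochs take computation polynomial in $d_x,d_u,M,p$ and $\log(1/\delta)$, and use $\cO(\log^2(2d_u))$ rounds of communication.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d_x\ge d_u$, $m\ge1$ and $\het\ge0$, and put
\[
n=\max\Big\{\Big\lfloor\frac{d_u}{2m}\Big\rfloor,\ \Big\lfloor\frac{\min\{d_u,\het^2/4\}}2\Big\rfloor\Big\}\ \ge\ \frac1{16}\min\Big\{d_u,\frac{d_u}m+\het^2\Big\}-1 .
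\]
Consider any protocol for $m$ honest systems. It may be randomized and centralized, and it may know $m$ and $\het$. There are models at pairwise Frobenius distance at most $\het$, satisfying Assumption~\ref{as:main} with $p=2$, $W=1$ and zero disturbances, for which $\|x_n^{(1)}\|\ge2^n/\sqrt2$ with probability at least $1/2$.
\end{theorem}

As in \citet{fallah2025}, let $\mathcal R_T^{(i)}=\sum_{t<T}(c^{(i)}_t-J_\star^{(i)})$. Here $c_t=x_t^\top Qx_t+u_t^\top Ru_t$ and $J_\star^{(i)}\ge0$ is the optimal average cost. We normalize so that $\|Q\|,\|R\|\le1$.

\begin{corollary}[Regret without an initial controller]\label{cor:regret}
Let the models satisfy Assumption~\ref{as:main}, let $x_0^{(i)}=0$, and let the disturbances have independent mean-zero $\sigma_w^2$-sub-Gaussian entries. Run Algorithm~\ref{alg:main} with a suitable $W=\cO(\sigma_w\sqrt{d_x+\ell})$ until a fixed time $T_1=\mathrm{poly}(p,d_u,\ell)$. Then switch to any adaptive control algorithm $\mathcal A$, initialized with the gains $K^{(i)}$. With probability at least $1-2\delta$, every honest system $i$ enters $\mathcal A$ with a $(\bar\kappa,1/(8p))$-stabilizing gain and a state of norm at most $10p\bar\kappa W$, and for all $T\ge T_1$,
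\[
\mathcal R_T^{(i)}\le W^2\exp\big(p^{\cO(1)}D_i\big)+\big(\text{regret of $\mathcal A$ during }[T_1,T)\big).
\]
\end{corollary}

\noindent\textbf{Discussion.} For fixed $p$, Theorems~\ref{thm:upper} and~\ref{thm:lower} match up to factors polylogarithmic in $Md_u/\delta$ in the exponent, for every $m$ and $\het$. The cap at $d_u$ in the upper bound comes from taking $\epsilon=0$. With $Q=I$, the instances of Theorem~\ref{thm:lower} have regret at least $4^n/2$ with probability $1/2$ once $T>n$. The proof also gives a peak of the same exponential order under Gaussian noise.

The heterogeneity allowed here is beyond the reach of any method that assigns one gain to a cluster. Take $A=2I$ with $B=I$ or $B=\mathrm{diag}(-1,1,\dots,1)$. These two models are at distance $2$. If $A+BK$ is stable, then $\det(-BK)=\det(2I-(A+BK))>0$, and this cannot hold for both choices of $B$.

Two limits of the result should be noted. We do not optimize the dependence on $p$: it is polynomial in the term $d_u/m$, but the heterogeneity term carries $\Gamma^2=\exp(\cO(p\log^2p))$. Also, Corollary~\ref{cor:regret} does not improve the part of the regret that grows with $T$.

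\subsection{Proof Idea}

A probe is so large that it hides the past, so it acts as one matrix--vector product with $G^{(i)}$. Until the system is certified, each slot multiplies the state by a bounded factor. The logarithm of the peak is therefore controlled by the number of slots before certification.

In $\mathtt{MERGE}$, a system measures $b$ columns and then repeatedly doubles the set of columns it knows. One sketch compares all $M$ proposals for the missing half, so a doubling costs only $r$ probes. If $m\ge\ell d/b$, every interval has an honest proposal from a nearby system. That system's model differs from the target, but its interval is random and contains on average only a proportional share of the squared difference.

A model with squared Frobenius error of order $b$ is accurate in spectral norm after a correction of rank $b$. By Lemma~\ref{lem:syn}(b), the gain computed from it differs from a stabilizing gain by an unknown matrix of rank $\widetilde{\cO}(b)$. A feedback of that rank can be routed through $\widetilde{\cO}(b)$ random input directions. These are few enough for the system to measure alone.

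\section{Future Work}

The logarithmic factors and the dependence on $p$ remain to be determined. In particular, we do not know whether $\Gamma$ can be replaced by a polynomial in $p$. Our protocol competes with the best single neighborhood of each system. When the population has nested structure, close neighbors might also share the private exploration, which would require them to agree on the gain $K_1$. Nonlinear dynamics, and adversaries that corrupt systems during the run, are further directions.

\appendix

\section{Appendix Roadmap}
Appendix~\ref{app:aux} collects standard tools. Appendix~\ref{app:syn} proves Lemma~\ref{lem:syn}. Appendix~\ref{app:local} proves Lemma~\ref{lem:probe} and Proposition~\ref{prop:repair}. Appendix~\ref{app:success} defines the success event, and Appendix~\ref{app:merge} proves Proposition~\ref{prop:merge}. Appendix~\ref{app:main} proves Theorems~\ref{thm:upper} and~\ref{thm:lower} and Corollary~\ref{cor:regret}.

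\section{Auxiliary Results}\label{app:aux}

\begin{lemma}[Random signs]\label{lem:signs}
There is an absolute constant $C_0$ such that the following holds for $\theta\in(0,1)$, $\ell\ge1$, and a matrix $S$ of independent uniform signs with $n$ columns.
\begin{enumerate}
\item[(a)] For a fixed matrix $E$, if $n\ge C_0\theta^{-2}\ell$, then $\big|\|ES\|_F/\sqrt n-\|E\|_F\big|\le\theta\|E\|_F$ with probability at least $1-e^{-\ell}$.
\item[(b)] For a fixed $V$ with $k$ orthonormal columns, if $n\ge C_0\theta^{-2}(k+\ell)$, then $\|V^\top(SS^\top/n-I)V\|\le\theta$ with probability at least $1-e^{-\ell}$.
\end{enumerate}
\end{lemma}
Part (a) is the Hanson--Wright inequality for the matrix $I_n\otimes E^\top E$. Part (b) is the covariance bound for the independent isotropic sub-Gaussian rows of $S^\top V$. See \citet[Theorems~6.2.1 and~4.6.1]{vershynin2018}.

We repeatedly use the identity
\begin{equation}\label{eq:expand}
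(L+\Delta)^t=L^t+\sum_{j<t}L^{j}\Delta(L+\Delta)^{t-1-j}.
\end{equation}

\begin{lemma}[Small gain]\label{lem:gain}
If $\sum_{t\ge0}\|L^t\|\le\alpha$ and $\sum_{t\ge0}\|DL^tE\|\le1/2$, then $\sum_{t\ge0}\|(L+ED)^t\|\le\alpha(1+2\alpha\|E\|\|D\|)$.
\end{lemma}
\begin{proof}
Let $\sigma_n=\sum_{t\le n}\|D(L+ED)^t\|$. Multiplying \eqref{eq:expand} by $D$ and summing gives $\sigma_n\le\alpha\|D\|+\sigma_n/2$. Hence $\sigma_n\le2\alpha\|D\|$. Summing \eqref{eq:expand} itself now gives the claim.
\end{proof}

\section{Controller Synthesis}\label{app:syn}

\begin{proof}[Proof of Lemma~\ref{lem:syn}]
Let $\nu=\kappa^{-c_1}$ for an absolute constant $c_1$ to be chosen, and set
\[
\eta=\nu^2,\qquad\tau=\lceil2\gamma^{-1}\log(1/\nu)\rceil,\qquad q=4\kappa^5,\qquad N=\lceil2q\log(1/\nu)\rceil\ge\tau .
\]
In this proof only, $\lesssim$ and $O(\cdot)$ hide a power of $N$ whose exponent is an absolute constant independent of $c_1$.

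\medskip
\noindent$\bullet$ \textbf{The map.} First replace each $\hG_t$ by $e^{\gamma(t+1)/2}\hG_t$. Let $\hH=[\hG_0\cdots\hG_{\tau-1}]$ and $\hH_+=[\hG_1\cdots\hG_\tau]$. Given an input vector $v$ and variables $(g_t,u_t)_{0\le t<N}$, put $x_t=\hH g_t$ for $t<N$, put $x_N=0$, and define
\[
e_0=x_0-\hG_0v,\qquad e_{t+1}=x_{t+1}-\hH_+g_t-\hG_0u_t\quad(t<N).
\]
Minimize the strictly convex quadratic
\[
\Phi=\sum_{t<N}\big(\|x_t\|^2+\|u_t\|^2+\nu\|g_t\|^2\big)+\nu^{-1}\sum_{t\le N}\|e_t\|^2 .
\]
The minimizer is linear in $v$, say $x_t=X_tv$ and $u_t=U_tv$. With $X=[X_0\cdots X_{N-1}]$, $U=[U_0\cdots U_{N-1}]$ and $\mu=\nu^{1/8}$, output
\[
K=UX^\top(XX^\top+\mu^2I)^{-1}.
\]

\noindent$\bullet$ \textbf{Normalization for (a).} Multiply $A$ and $B$ by $e^{\gamma/2}$, to match the rescaling of $\hG$. Since $e^{\gamma(\tau+1)/2}\le3/\nu$, we now have $\|A\|,\|B\|\le2\kappa$ and $\|\hG_t-A^tB\|\le3\nu$. In particular,
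\begin{equation}\label{eq:shift}
\|\hH_+-A\hH\|\lesssim\nu .
\end{equation}
There is a gain $K_\circ$ with $\|K_\circ\|\le\kappa$ such that $L_\circ=A+BK_\circ$ satisfies $\|L_\circ^t\|\le\kappa e^{-\gamma t/2}$. It suffices to show that $\|K\|\lesssim1$ and $\sum_t\|(A+BK)^t\|\lesssim1$ for the rescaled pair.

Let $P$ and $K_\star$ be the Riccati solution and optimal gain for identity costs, and let $L_\star=A+BK_\star$. Comparison with $K_\circ$ gives $I\preceq P\preceq(1+\kappa^2)\kappa^2(1+1/\gamma)I\preceq qI$. Completing the square gives, for all $x$ and $u$,
\begin{equation}\label{eq:square}
\|x\|^2+\|u\|^2+\|Ax+Bu\|_P^2=\|x\|_P^2+\|u-K_\star x\|_{I+B^\top PB}^2 .
\end{equation}
Hence $\|K_\star\|\le\sqrt q$ and $L_\star^\top PL_\star\preceq(1-1/q)P$, so that $\|L_\star^t\|\le\sqrt q\,e^{-t/(2q)}$. In particular, $\sum_{t\ge N}\|L_\star^t\|\lesssim\nu$.

\medskip
\noindent$\bullet$ \textbf{The data cover the optimal response.} Let $H=[B\ AB\cdots A^{\tau-1}B]$. By \eqref{eq:expand},
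\[
L_\circ^jB=A^jB+\sum_{l<j}A^lB\,K_\circ L_\circ^{j-1-l}B,\qquad
L_\star^tB=L_\circ^tB+\sum_{j<t}L_\circ^jB\,(K_\star-K_\circ)L_\star^{t-1-j}B .
\]
For $j<\tau$, the first identity writes $L_\circ^jB$ as $H$ times a matrix of norm $\lesssim1$. For $j\ge\tau$, we have $\|L_\circ^jB\|\lesssim\nu$. The second identity and $\|\hH-H\|\lesssim\nu$ therefore give matrices $V_t$ with
\begin{equation}\label{eq:cover}
\|V_t\|\lesssim1,\qquad\|L_\star^tB-\hH V_t\|\lesssim\nu\qquad(t<N).
\end{equation}

\noindent$\bullet$ \textbf{The minimizer tracks the optimal response.} Fix a unit vector $v$, and consider the point $g_t=V_tv$, $u_t=K_\star L_\star^tBv$. By \eqref{eq:cover} and $\|L_\star^N\|\lesssim\nu$, it has $x_t=L_\star^tBv+O(\nu)$ for all $t\le N$. By \eqref{eq:shift}, it has $e_t=O(\nu)$. Thus
\[
\min\Phi\le\|Bv\|_P^2+O(\nu).
\]
At the minimizer it follows that $\|x_t\|,\|u_t\|\lesssim1$, $\|g_t\|\lesssim\nu^{-1/2}$ and $\|e_t\|\lesssim\nu^{1/2}$. Using \eqref{eq:shift} again,
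\[
x_0=Bv+O(\nu^{1/2}),\qquad x_{t+1}=Ax_t+Bu_t+O(\nu^{1/2}).
\]
Sum \eqref{eq:square} over $t<N$ and use $x_N=0$ to obtain
\[
\sum_{t<N}\|u_t-K_\star x_t\|^2\le\min\Phi-\|x_0\|_P^2+O(\nu^{1/2})\lesssim\nu^{1/2}.
\]
So $x_{t+1}=L_\star x_t+O(\nu^{1/4})$. As $v$ was an arbitrary unit vector,
\begin{equation}\label{eq:track}
\|U-K_\star X\|\lesssim\nu^{1/4},\qquad\|X_t-L_\star^tB\|\lesssim\nu^{1/4}\quad(t<N).
\end{equation}

\noindent$\bullet$ \textbf{Stability.} Write $U=K_\star X+E$. Since $\|X^\top(XX^\top+\mu^2I)^{-1}\|\le1/(2\mu)$,
\[
\|K\|\le\|K_\star\|+\frac{\|E\|}{2\mu}\lesssim1,\qquad
\|(K-K_\star)X\|\le\frac{\mu\|K_\star\|}2+\|E\|\lesssim\nu^{1/8}.
\]
Together with \eqref{eq:track} and the bound on the tail $t\ge N$, this yields $\sum_{t\ge0}\|(K-K_\star)L_\star^tB\|\lesssim\nu^{1/8}$. Because $N=\cO(c_1\kappa^6)$, a large absolute $c_1$ makes this sum at most $1/2$ for all $\kappa\ge2$. Lemma~\ref{lem:gain} gives $\sum_t\|(A+BK)^t\|\lesssim1$, which proves (a).

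\medskip
\noindent$\bullet$ \textbf{Rank.} Write $\Phi=\|\mathsf Ty-\mathsf Sv\|^2$, where $y$ collects the variables. The matrix $\mathsf T$ has full column rank for every $\hG$, and the minimizer is $(\mathsf T^\top\mathsf T)^{-1}\mathsf T^\top\mathsf Sv$. Each of $\mathsf T$, $\mathsf S$ and the map from $y$ to $(x_t)_t$ depends on $\hG$ only through $\lesssim1$ blocks, each a multiple of some $\hG_t$. So each changes by rank $\lesssim k$ when $\hG$ is replaced by $\hG'$. The rank of a change is subadditive under sums, products and concatenation. It is preserved by transposition and inversion, and does not increase on passing to a submatrix. Hence $X$, $U$ and $K$ change by rank $\lesssim k$. Taking $c$ large compared with $c_1$ completes the proof.
\end{proof}

\section{Private Exploration}\label{app:local}

In this appendix we drop the superscript $(i)$ from $A$, $B$ and $G$.

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
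We have $\|F\|\le\rho$. For $t\le\bar\tau$, write $x_{t+1}=aF^tBv+z_{t+1}$, where $z_0=x_0$ and $z_{t+1}=Fz_t+w_t$. Since $\rho\ge2$, induction gives $\|z_t\|+W\le\rho^t(\|x_0\|+W)$. So the recorded error is at most $2\rho^{\bar\tau+1}(\|x_0\|+W)/a=\zeta$. The same decomposition gives $\|x_t\|\le2\rho^{2\bar\tau+2}\sqrt{d_u}(\|x_0\|+W)/\zeta$ for $t\le\bar\tau+1$. Finally, $\|u_t\|\le p^c\|x_t\|+a\sqrt{d_u}$, and the stated bound follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:repair}]
\noindent$\bullet$ \textbf{The missing feedback has low rank.} Since $\|\hG-G\|_F^2\le\eta_1^2b$, at most $b$ singular values of $\hG-G$ exceed $\eta_1$. Hence there is $\hG'$ with $\rank(\hG-\hG')\le b$ and $\|\hG'-G\|\le\eta_1$. It is used only in the analysis.

By Lemma~\ref{lem:syn}, the gain $K'=\SYN_{p,1/p}(\hG')$ is $(p^c,1/(2p))$-stabilizing, and it differs from $\SYN_{p,1/p}(\hG)$ by rank at most $p^cb$. Since $\|K'\|\le p^c$, Weyl's inequality shows that line~\ref{line:first} lowers at most $p^cb$ singular values. So $\Delta=K'-K_1$ satisfies
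\[
\rank\Delta\le2p^cb,\qquad\|\Delta\|\le2p^c .
\]
Both $K'$ and $\Delta$ are determined before $\Omega$ is drawn.

\medskip
\noindent$\bullet$ \textbf{Routing it through $\Omega$.} Let $\Pi$ be the orthogonal projector onto the range of $\Delta$. Put $s=e^{1/(4p)}\le2$, $L=s(A+BK')$ and $E=sB(\Omega\Omega^\top-I)\Pi$. Then
\begin{equation}\label{eq:route}
L+E\Delta=s\big(A+BK_1+B\Omega\cdot\Omega^\top\Delta\big).
\end{equation}
We have $\|L^t\|\le p^ce^{-t/(4p)}$. With $\alpha=5p^{c+1}$ and $t_0=\lceil4p\ell\rceil$, this gives $\sum_t\|L^t\|\le\alpha$ and $\sum_{t\ge t_0}\|L^t\|\le\alpha e^{-\ell}$.

The row space of $\Delta L^tB$ and the range of $\Pi$ together span a subspace of dimension at most $4p^cb$. Let $\theta_t$ be the norm of the compression of $\Omega\Omega^\top-I$ to that subspace. Then
\[
\|\Delta L^tE\|\le4p^{c+1}\|L^t\|\,\theta_t .
\]
We always have $\theta_t\le d_u$, because $\|\Omega\|_F^2=d_u$. Let $\theta=p^{-2c-2}/80$. By Lemma~\ref{lem:signs}(b) and the choice of $n_b$, we have $\theta_t\le\theta$ for all $t<t_0$ with probability at least $1-5p\ell e^{-\ell}$. On this event, since $d_ue^{-\ell}\le\theta$,
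\[
\sum_{t\ge0}\|\Delta L^tE\|\le20p^{2c+2}(\theta+d_ue^{-\ell})\le1/2 .
\]
Lemma~\ref{lem:gain}, with $\|E\|\le2pd_u$, gives $\|(L+E\Delta)^t\|\le\kappa_2$ for all $t$. By \eqref{eq:route}, the gain $\Omega^\top\Delta$ is $(\kappa_2,1/(4p))$-stabilizing for the pair $(A+BK_1,B\Omega)$. Both matrices of this pair have norm at most $\kappa_2$.

\medskip
\noindent$\bullet$ \textbf{Learning the reduced system.} By Lemma~\ref{lem:probe}, $\mathtt{Probe}(K_1,\Omega)$ estimates the Markov parameters of this pair with spectral error at most $\zeta\sqrt{n_b}$. This is at most $\eta_2$, because $b\le2d_u$ and $c''$ is large. By Lemma~\ref{lem:syn}(a), the second call to $\SYN$ returns a $(\kappa_2^c,1/(8p))$-stabilizing gain $K_2$ for the pair. Hence $K_1+\Omega K_2$ is $(\bar\kappa,1/(8p))$-stabilizing for $(A,B)$.
\end{proof}

\section{Characterizing the Probability of the Success Event}\label{app:success}

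In epoch $b$, \emph{level} $s$ consists of the $g_s=d/(2^sb)$ dyadic intervals of length $2^sb$. Let $I_s(j)$ be the interval of level $s$ that contains the leaf of system $j$. There are at most $\ell$ epochs, and at most $\ell$ levels in each.

For $i\in\mathcal H$, order $\mathcal H$ by increasing $\|\Theta^{(j)}-\Theta^{(i)}\|_F$, with $i$ first and other ties broken by index. When $\ell g_s\le|\mathcal H|$, let $\mathcal J_s$ be the first $\ell g_s$ systems in this order, and let $\xi_s=\max_{j\in\mathcal J_s}\|G^{(j)}-G^{(i)}\|_F$. These objects depend on $i$ and $b$, and they are deterministic. The event $\Es$ is the intersection of the following three events.

\begin{enumerate}
\item[(E1)] Whenever an honest system $j$ applies a sketch $S$ to a candidate $Z$ for an interval $I$, in Algorithm~\ref{alg:merge} or in line~\ref{line:test} of Algorithm~\ref{alg:main},
\[
(1-1/\ell)\|Z-G_I^{(j)}\|_F\le\|(Z-G^{(j)}_I)S\|_F/\sqrt r\le(1+1/\ell)\|Z-G_I^{(j)}\|_F .
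\]
\item[(E2)] For every $i\in\mathcal H$, every epoch, and every level with $\ell g_s\le|\mathcal H|$, each interval of that level equals $I_s(j)$ for some $j\in\mathcal J_s$, and
\[
\sum_{j\in\mathcal J_s}\big\|(G^{(j)}-G^{(i)})_{I_s(j)}\big\|_F^2\le3\ell\,\xi_s^2 .
\]
\item[(E3)] Whenever the hypothesis of Proposition~\ref{prop:repair} holds, so does its conclusion.
\end{enumerate}

\begin{lemma}
$\mathbb P(\Es)\ge1-\delta$.
\end{lemma}
\begin{proof}
Each sketch is drawn after its candidates are fixed, and there are at most $M+1$ of them. By Lemma~\ref{lem:signs}(a), each instance of (E1) fails with conditional probability at most $e^{-\ell}$.

For (E2), the intervals $I_s(j)$, $j\in\mathcal J_s$, are independent and uniform. A given interval is missed with probability $(1-1/g_s)^{\ell g_s}\le e^{-\ell}$. The inequality is trivial if $\xi_s=0$. Otherwise, divide the sum by $\xi_s^2$ and call the result $\Sigma$. Its terms are independent, lie in $[0,1]$, and have means at most $1/g_s$. So $\mathbb Ee^\Sigma\le e^{(e-1)\ell}$, and $\mathbb P(\Sigma>3\ell)\le e^{-\ell}$.

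Adding the failure probabilities of Proposition~\ref{prop:repair}, we get
\[
\mathbb P(\Es^c)\le M\ell^2\big((M+1)+(d+1)+5p\big)e^{-\ell}\le\delta .\qedhere
\]
\end{proof}

\section{Multitask System Identification}\label{app:merge}

\begin{proof}[Proof of Proposition~\ref{prop:merge}]
Fix $i$, $b$ and $\epsilon$ as in the statement. Since $m_i(\epsilon)\ge\ell g_0$, every $\mathcal J_s$ is defined and its members are within $\epsilon$ of $i$. For such a system $j$, telescoping gives
\[
\|(A^{(j)})^tB^{(j)}-(A^{(i)})^tB^{(i)}\|_F\le(t+1)p^t\epsilon .
\]
Hence $\xi_s\le\Gamma\epsilon$ for all $s$.

\medskip
\noindent$\bullet$ \textbf{One selection.} Suppose an honest system $j$ selects $Z$ for an interval $I'$, and let $Z'$ be any candidate on its list. Lemma~\ref{lem:probe} gives $\|Y-G^{(j)}_{I'}S\|_F\le\zeta\sqrt r$. By (E1) and the minimality of $Z$,
\[
(1-1/\ell)\|Z-G^{(j)}_{I'}\|_F-\zeta\le(1+1/\ell)\|Z'-G^{(j)}_{I'}\|_F+\zeta .
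\]
Since $\ell\ge3$, this implies
\begin{equation}\label{eq:select}
\|Z-G^{(j)}_{I'}\|_F\le(1+3/\ell)\|Z'-G^{(j)}_{I'}\|_F+3\zeta .
\end{equation}
This holds whatever the other candidates are.

\medskip
\noindent$\bullet$ \textbf{Representatives.} For an interval $I$ of level $s$, let $j(I)$ be the first system, in the order associated with $i$, whose leaf lies in $I$. Let $\hG_I^{(j)}$ denote the estimate held by system $j$, and define
\[
\mathrm{err}(I)=\big\|\hG_I^{(j(I))}-G_I^{(i)}\big\|_F,\qquad h(I)=\big\|(G^{(j(I))}-G^{(i)})_I\big\|_F .
\]
By (E2), $j(I)\in\mathcal J_s$. Distinct intervals of one level have distinct representatives, so (E2) also gives
\begin{equation}\label{eq:level}
\sum_{I\text{ of level }s}h(I)^2\le3\ell\,\Gamma^2\epsilon^2 .
\end{equation}

\noindent$\bullet$ \textbf{Recursion.} At a leaf, $\mathrm{err}(I)\le h(I)+\zeta\sqrt b$. Now let $J=I\cup I'$ be the union of two siblings, labeled so that the leaf of $j=j(J)$ lies in $I$. Then $j(I)=j$. System $j$ keeps its estimate on $I$. Its list for $I'$ contains the estimate sent by the honest system $j(I')$. By \eqref{eq:select} and the triangle inequality, its selection $Z$ satisfies
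\[
\|Z-G^{(i)}_{I'}\|_F\le h(J)+(1+3/\ell)\big(\mathrm{err}(I')+h(J)\big)+3\zeta .
\]
Therefore
\[
\mathrm{err}(J)\le(1+3/\ell)\sqrt{\mathrm{err}(I)^2+\mathrm{err}(I')^2}+3h(J)+3\zeta .
\]
Let $\mathrm{err}_s$ be the Euclidean norm of the values $\mathrm{err}(I)$ over level $s$, and let $\beta=\sqrt{3\ell}\,\Gamma\epsilon+\zeta\sqrt d$. Minkowski's inequality and \eqref{eq:level} give
\[
\mathrm{err}_0\le\beta,\qquad\mathrm{err}_{s+1}\le(1+3/\ell)\,\mathrm{err}_s+3\beta .
\]
There are at most $\ell$ levels, so the error at the root is at most $3e^3\ell\beta\le105\,\ell^{3/2}\Gamma\epsilon+61\ell\zeta\sqrt d$. The last term is at most $\eta_1/8$ because $c''$ is large. The representative of the root is $i$ itself, which proves the claim.
\end{proof}

\section{Transient and Regret Analysis}\label{app:main}

\subsection{Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Work on $\Es$ and fix $i\in\mathcal H$.

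\medskip
\noindent$\bullet$ \textbf{Certification is sound.} If the test in line~\ref{line:test} passes, then (E1) and Lemma~\ref{lem:probe} give
\[
\|\hG-G^{(i)}\|_F\le\frac{\eta_1\sqrt b/2+\zeta}{1-1/\ell}\le\eta_1\sqrt b .
\]
By (E3), the resulting gain is $(\bar\kappa,1/(8p))$-stabilizing.

\medskip
\noindent$\bullet$ \textbf{Certification comes early.} By the same two facts, the inequality in the test holds whenever $\|\hG-G^{(i)}\|_F\le\eta_1\sqrt b/4$. This is the case in the last epoch, where the system measures every column itself. Fix $\epsilon\ge0$. By Proposition~\ref{prop:merge}, it is also the case in every epoch with
\[
b\ge b_\star:=\max\Big\{1,\ \frac{\ell d}{m_i(\epsilon)},\ \big(840\,\ell^{3/2}\Gamma\epsilon/\eta_1\big)^2\Big\}.
\]
So the system is certified in an epoch with $b\le2b_\star$. Epoch $b$ has at most $b+\ell r+n_b$ slots. The number of slots until certification is therefore at most
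\begin{equation}\label{eq:slots}
p^{\cO(1)}(b_\star+\ell^5)\le p^{\cO(1)}\Big(\ell\,\frac{d_u}{m_i(\epsilon)}+\ell^3\Gamma^2\epsilon^2+\ell^5\Big).
\end{equation}
For the best $\epsilon$, this equals $p^{\cO(1)}D_i/\ell$. We have $\bar\tau=\cO(p\ell)$ and $\log\Lambda=\cO(p^2\ell)$, so a slot lasts $\cO(p^3\ell)$ steps. The bound on the time follows.

\medskip
\noindent$\bullet$ \textbf{The peak before certification.} Let $y=\|x\|+W$. A step with zero input multiplies $y$ by at most $p$. Together with Lemma~\ref{lem:probe}, this shows that states and inputs within a slot are at most $\exp(\cO(p^4\ell))$ times the value of $y$ at its start. By \eqref{eq:slots}, they remain below $W\exp(p^{\cO(1)}D_i)$ until certification.

\medskip
\noindent$\bullet$ \textbf{The peak after certification.} Playing $K^{(i)}$ for $t$ steps from a state $x$ leads to a state of norm at most
\begin{equation}\label{eq:decay}
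\bar\kappa e^{-t/(8p)}\|x\|+9p\bar\kappa W .
\end{equation}
By Lemma~\ref{lem:probe} and the choice of $\tau_{\mathrm{rest}}$, the values $y,y'$ at the start of consecutive slots satisfy $y'\le y/2+10p\bar\kappa W$, whether the slot is idle or a probe. Hence these values never exceed the larger of $20p\bar\kappa W$ and the value at certification. Within a slot, and after the last slot, states and inputs are larger by a factor of at most $\exp(\cO(p^4\ell))$. This proves the bound on the peak.

\medskip
Each level of each epoch uses one round of communication. The bound on computation follows from Lemma~\ref{lem:syn}, since $\kappa_2$, $r$ and $n_b$ are polynomial in $p$, $d_u$ and $\ell$.
\end{proof}

\subsection{Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Every system starts at $e_1$, so the case $n=0$ is trivial. Assume $n\ge1$. For $k\le d_u$ and orthogonal $k\times k$ matrices $O_i$, let
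\[
A^{(i)}=\begin{bmatrix}2I_k&0\\0&0\end{bmatrix},\qquad B^{(i)}=\begin{bmatrix}O_i&0\\0&0\end{bmatrix}.
\]
The gain $-2B^{(i)\top}$ makes the closed loop zero, so Assumption~\ref{as:main} holds with $p=2$. Let $O$ be Haar distributed. We use one of two constructions.
\begin{itemize}
\item If $n=\lfloor d_u/(2m)\rfloor$, take $k=d_u$ and $O_i=O$ for all $i$.
\item Otherwise take $k=\lfloor\min\{d_u,\het^2/4\}\rfloor$, $O_1=O$, and $O_i=I_k$ for $i>1$. The pairwise distances are at most $2\sqrt k\le\het$.
\end{itemize}
In both cases, the first $n$ steps of all the systems can be simulated with at most $k'=\lfloor k/2\rfloor$ adaptive queries $u\mapsto Ou$.

Condition on the coins of the protocol. By orthogonalizing the queries and adding more if needed, we may assume that there are exactly $k'$ of them and that they are orthonormal. Given the previous queries and answers, invariance of Haar measure makes the next answer uniform on the unit sphere orthogonal to the previous answers. So the span $\mathcal V$ of the answers is a uniformly random $k'$-dimensional subspace of $\R^k$.

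The first $k$ coordinates of $x_n^{(1)}$ lie in $2^ne_1+\mathcal V$. Hence $\|x_n^{(1)}\|\ge2^n\|\Pi_{\mathcal V^\perp}e_1\|$, where $\Pi$ denotes orthogonal projection. Since $\dim\mathcal V^\perp\ge\dim\mathcal V$, the variable $\|\Pi_{\mathcal V^\perp}e_1\|^2$ stochastically dominates $\|\Pi_{\mathcal V}e_1\|^2=1-\|\Pi_{\mathcal V^\perp}e_1\|^2$. It is therefore at least $1/2$ with probability at least $1/2$. By Fubini's theorem, some fixed $O$ achieves the same probability over the coins of the protocol.
\end{proof}

The argument also applies to any disturbances that are independent of $O$, such as Gaussian noise. Condition on them, and replace $2^ne_1$ by the first $k$ coordinates of $2^nx_0^{(1)}+\sum_{t<n}2^{n-1-t}w_t^{(1)}$.

\subsection{Regret without an Initial Controller}

\begin{proof}[Proof of Corollary~\ref{cor:regret}]
Let $T_1$ be the total length of the epochs plus $\lceil8p^{C+1}(\ell^2d_u+\ell^6)\rceil$. It does not depend on $W$, and $\log(MT_1/\delta)=\cO(\ell)$. By the sub-Gaussian norm bound and a union bound, all honest disturbances before $T_1$ have norm at most $W$ with probability at least $1-\delta$. On this event, the run agrees until $T_1$ with the run in which larger disturbances are replaced by zero. Apply Theorem~\ref{thm:upper} to the latter run.

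Since $D_i\le\ell^2d_u+\ell^6$, the bound \eqref{eq:decay} gives $\|x^{(i)}_{T_1}\|\le10p\bar\kappa W$. Since $J_\star^{(i)}\ge0$, the regret before $T_1$ is at most $T_1W^2\exp(2p^CD_i)$. The factor $T_1$ is absorbed into the exponential because $\log T_1=\cO(\ell)$.
\end{proof}

\end{document}
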